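# The Price of Overlaying Classifiers: When Ranking Is Harder Than Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Bipartite ranking is often treated as a continuum of classification problems. Classifiers learned separately are not nested, however, and some accuracy is lost when they are overlaid into a scoring function. This paper determines that loss. Given classifiers that trace the optimal ROC curve to within $\varepsilon$, and $n$ observations from each population, the best sup-norm ROC error that can be guaranteed is of exact order $\varepsilon(1+\log_+(1/(n\varepsilon^2)))$. The only distributional assumption is a bounded likelihood ratio. Without data, the best overlay of $K$ classifiers multiplies the error by $\log_2K+O(1)$. It follows that, in every such statistical model, a classification rate $n^{-\gamma}$ with $\gamma\le 1/2$ is also a ranking rate. For every $\gamma>1/2$ there is a model in which ranking is slower by a factor $\log n$, and no larger gap can occur. Under a noise condition with exponent $a$, the transition moves from $1/2$ to $(1+a)/(2+a)$.

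**Keywords** Bipartite ranking · ROC curve · Sup-norm · Neyman–Pearson classification · Nested level sets · Minimax lower bound

**Mathematics Subject Classification** Primary 62H30 · Secondary 62C20 · 68Q32

## 1 Introduction

A scoring function is optimal for separating two populations when each of its level sets is a most powerful test. This suggests learning a score in two stages: first solve a number of classification problems, then overlay their solutions. Clémençon and Vayatis [6] developed this program for the supremum norm in ROC space.

Their analysis isolates a difficulty in the second stage. The empirical ROC points of their classifiers trace the optimal curve at rate $(\log n/n)^{1/2}$ [6, Theorem 9]. The classifiers cross one another, and errors accumulate when cumulative unions are taken to make them nested. The guarantee for the resulting score is only $n^{-1/3}$ [6, Theorem 8 and Remark 12], and its optimality is left open [6, Remark 9].

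The underlying question does not depend on a particular class of sets or learning method. If all the classification problems can be solved to accuracy $\varepsilon$, how well can one rank? We prove that, with $n$ further observations from each population, the minimax answer is

$$\varepsilon\Big(1+\log_+\frac1{n\varepsilon^2}\Big) \tag{1}$$

up to constant factors, where $\log_+=\max(\log,0)$. Nesting thus costs only a constant factor down to accuracy $n^{-1/2}$, and an unavoidable logarithm beyond it. We also determine, up to an additive constant, the factor lost by the best overlay that uses no data, and we locate the transition under a noise condition.

These results hold for arbitrary classifiers, so they convert classification guarantees into sup-norm ranking guarantees in arbitrary models. In the setting of [6] they give the rate $n^{-1/2}$ without any differentiability assumption. They also produce models in which ranking has a strictly slower minimax rate than Neyman–Pearson classification at all levels simultaneously.

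Section 2 fixes the notation and defines accurate sequences of classifiers. Section 3 describes two overlay procedures and discusses earlier work. The main results are stated in Sect. 4, and the construction behind the lower bounds is given in Sect. 5. All proofs are in the Appendix.

## 2 Scoring Functions and Sequences of Classifiers

### 2.1 Notations and Setup

Let $H$ and $G$ be the laws of the negative and positive instances on a measurable space $\mathcal X$. We assume $G\ll H$ and write $L=dG/dH$.

The data are $n$ independent pairs $(X_i^+,X_i^-)$ with law $G\otimes H$. An i.i.d. labeled sample reduces to this form by conditioning on the labels, with $n$ the size of the smaller class. Results that use data assume $L\le B$ for a known integer $B\ge2$. Boundedness of $L$ is also assumed in [6].

*ROC analysis* A *test* is a measurable function $f:\mathcal X\to[0,1]$, with size $Hf=\int f\,dH$ and power $Gf$. Sets are identified with their indicators. The *level sets* of a scoring function $s:\mathcal X\to\mathbb R$ are the sets $\{s>z\}$ and $\{s\ge z\}$, for $z\in[-\infty,\infty]$. Its *threshold tests* are the mixtures of two such sets with the same $z$.

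We write $\mathrm{ROC}(s,\alpha)$ for the power of a threshold test of size $\alpha$. The optimal curve $\mathrm{ROC}^*=\mathrm{ROC}(L,\cdot)$ is concave. We set

$$\mathrm{gap}(f)=\mathrm{ROC}^*(Hf)-Gf,\qquad d_\infty(s)=\sup_{\alpha\in[0,1]}\big(\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha)\big).$$

*Noise condition* For $a\in[0,1]$ and $D\ge1$, let $\mathcal P(a,B,D)$ be the set of pairs $(H,G)$ such that $L\le B$ and

$$H(|L-\lambda|\le h)\le Dh^a\quad\text{for all }\lambda\ge0,\ h>0.$$

This is Tsybakov's condition [18], imposed at every level. It is void for $a=0$. For $a=1$ it says that $L$ has a bounded density under $H$. Throughout,

$$\kappa=\frac{1+a}{2+a}\in\Big[\frac12,\frac23\Big].$$

The letter $C$ denotes constants depending only on $B$, and on $D$ when the noise condition is used.

### 2.2 Excess Risk and Accurate Sequences

For a slope $\lambda\ge0$, the test $f_\lambda^*=\mathbb I\{L>\lambda\}$ maximizes $Gf-\lambda Hf$. Let $W(\lambda)$ be the maximum. The excess risk of a test $f$ is

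$$\rho_\lambda(f)=W(\lambda)-Gf+\lambda Hf=\int|L-\lambda|\,|f-f^*_\lambda|\,dH.$$

It is affine in $f$ and 1-Lipschitz in $\lambda$. It is the sum of

$$\rho^-_\lambda(f)=\int(\lambda-L)_+f\,dH\quad\text{and}\quad\rho^+_\lambda(f)=\int(L-\lambda)_+(1-f)\,dH.$$

The first term is nondecreasing in $\lambda$ and in $f$, and subadditive over unions. The second is nonincreasing in $\lambda$ and in $f$, and subadditive over intersections.

Put $F_\lambda(\alpha)=W(\lambda)+\lambda\alpha-\mathrm{ROC}^*(\alpha)$. Then

$$\rho_\lambda(f)=F_\lambda(Hf)+\mathrm{gap}(f). \tag{2}$$

By the Neyman–Pearson lemma, $F_\lambda$ is convex and nonnegative. It vanishes exactly where $\lambda$ is a supergradient of $\mathrm{ROC}^*$, in particular at $Hf^*_\lambda$. It is $B$-Lipschitz when $L\le B$ and $\lambda\le B$.

**Proposition 1** *Let $s$ be a scoring function.*

(i) *For every $\lambda\ge0$, some level set $S$ of $s$ satisfies $\rho_\lambda(S)\le d_\infty(s)$.*

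(ii) *Suppose $L\le B$, and let $\Lambda$ be a finite grid of $[0,B]$ with mesh at most $h$, containing $0$ and $B$. If every $\lambda\in\Lambda$ admits a level set $U_\lambda$ of $s$ with $\rho_\lambda(U_\lambda)\le r$, then $d_\infty(s)\le2r+h$.*

We now describe what the classification stage delivers. A sequence of sets $R_1,\dots,R_K$ is always completed by $R_0=\emptyset$ and $R_{K+1}=\mathcal X$. Its *polygon* is the broken line through the points $(H(R_k),G(R_k))$. If the sets were nested, the polygon would be the ROC curve of their overlay.

**Definition 2** (Accurate sequence) The sequence is *$\varepsilon$-accurate* if there are slopes $\lambda_0\ge\dots\ge\lambda_K\ge0$ such that

$$\rho_{\lambda_k}(R_k)\le\varepsilon\quad\text{and}\quad\rho_{\lambda_k}(R_{k+1})\le\varepsilon,\qquad 0\le k\le K.$$

The slopes need not be known. The next result gives the geometric meaning of the definition and shows that both usual forms of classification produce accurate sequences.

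**Proposition 3**

(i) *The polygon of an $\varepsilon$-accurate sequence is within vertical distance $\varepsilon$ of $\mathrm{ROC}^*$, and $\min_k\rho_\lambda(R_k)\le\varepsilon$ for all $\lambda\ge0$. Conversely, if $H(R_0)<\dots<H(R_{K+1})$ and the polygon is within vertical distance $\varepsilon$ of $\mathrm{ROC}^*$, then the sequence is $\varepsilon$-accurate.*

(ii) *Suppose $L\le B$, and let $\alpha_k=k/(K+1)$. If $H(R_k)\le\alpha_k+\phi$ and $G(R_k)\ge\mathrm{ROC}^*(\alpha_k)-\phi$ for all $k$, then the sequence is $\varepsilon$-accurate with $\varepsilon=(1+B)\phi+B/(K+1)$.*

(iii) *Suppose $L\le B$, and let $\lambda_k=B(1-k/(K+1))$. If $\rho_{\lambda_k}(R_k)\le\phi$ for all $k$, then the sequence is $\varepsilon$-accurate with $\varepsilon=\phi+B/(K+1)$.*

## 3 Two Ways of Overlaying Classifiers

### 3.1 Overlaying by Bisection

The first procedure uses no data.

> **THE BISECT ALGORITHM**
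>
> **Input.** Sets $R_1,\dots,R_K$.
>
> 1. Put $S_0=\emptyset$ and $S_{K+1}=\mathcal X$. Start from the index interval $[0,K+1]$.
> 2. On an interval $[i,j]$ with $j-i\ge2$, take $k=\lfloor(i+j)/2\rfloor$ and put $S_k=S_i\cup(R_k\cap S_j)$. Repeat on $[i,k]$ and on $[k,j]$.
>
> **Output.** The sets $S_0\subset\dots\subset S_{K+1}$ and the score $\sum_k\mathbb I_{S_k}$.

Each output set depends on only logarithmically many inputs.

**Lemma 4** *For $0\le k\le K$, let $P_k$ be the set of midpoints used on the way to the interval $[k,k+1]$. Then $|P_k|\le\lceil\log_2(K+1)\rceil$, and*

$$S_k\subset\bigcup_{u\in P_k,\,u\le k}R_u,\qquad S_{k+1}\supset\bigcap_{u\in P_k,\,u>k}R_u,\qquad S_{k+1}\setminus S_k\subset R_{k+1}\setminus R_k.$$

### 3.2 Overlaying by Reweighting

The second procedure lets the data settle conflicts between classifiers. Its input is a list of *items* $(\lambda_j,g_j,h_j,p_j)$, $1\le j\le N$. Each item consists of a slope $\lambda_j\in[0,B]$, a test $g_j$, a scale $h_j\in(0,1]$ and a weight $p_j>0$. We require $\sum_jp_j\le1$ and sort the list so that $\lambda_1\le\dots\le\lambda_N$.

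> **THE REWEIGHT ALGORITHM**
>
> **Input.** A list of items and $n$ pairs of observations.
>
> Put $c_j=h_j/(16B^2)$ and $Z_{j,0}=1$. For $i=1,\dots,n$:
>
> 1. **Rearrangement.** With $\nu_j=p_jc_jZ_{j,i-1}$, define the tests
> $$T_{j,i}=\min\Big\{1,\ \nu_j^{-1}\Big(\sum_{l=1}^N\nu_lg_l-\sum_{l<j}\nu_l\Big)_+\Big\}.$$
> 2. **Update.** Put $Z_{j,i}=Z_{j,i-1}(1+c_jz_{j,i})$, where
> $$z_{j,i}=(g_j-T_{j,i})(X_i^+)-\lambda_j(g_j-T_{j,i})(X_i^-).$$
>
> **Output.** The sets $V_j=\{n^{-1}\sum_iT_{j,i}>1/2\}$ and the score $\sum_j\mathbb I_{V_j}$.

The guarantee for an item depends on the law of $L$ only near its own slope, through

$$m(\lambda,h)=\int(h-|L-\lambda|)_+\,dH.$$

**Proposition 5** *Suppose $L\le B$. Then $V_1\supset\dots\supset V_N$ and, with probability at least $1-\delta$, for all $j$,*

$$\rho_{\lambda_j}(V_j)\le6\rho_{\lambda_j}(g_j)+4m(\lambda_j,h_j)+\frac{128B^2}{nh_j}\log\frac1{\delta p_j}.$$

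A badly chosen item does no harm beyond using up part of the total weight. This is what allows us to guess the unknown slopes.

### 3.3 Related Approaches

- **Ranking and classification** Regret transfers between the two problems have been studied for the AUC [1, 12]. Minimax AUC rates for smooth regression functions are studied in [4]. The TreeRank method [5] has sup-norm guarantees but retrains a classifier in every cell. Provost and Fawcett [16] attain the ROC convex hull of a pool by switching between classifiers, which does not define a single ranking.
- **Omniprediction** The closest results are those of Okoroafor, Kleinberg and Kim [14], Gibbs and Tibshirani [9], and Noarov and Roth [13]. They construct one predictor that competes with a class of classifiers at every cost. In particular, [9] merges separately trained cost-sensitive classifiers. These results do not require the classifiers to be near optimal, and in that respect they are more general than ours. Their bounds carry an additive term of order $n^{-1/2}$ times logarithms, so they do not describe the range $\varepsilon\lesssim n^{-1/2}$ in which (1) changes behavior.
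- **Ingredients** Binary search is a standard device for testing and repairing monotonicity [7, 17]. With equal weights, the rearrangement step goes back to [3, 11, 15]. Responding to adaptively weighted costs is the game-theoretic scheme of [9, 14]. The multiplicative update with individual learning rates comes from [2, 8].

To our knowledge, the multiscale choice of items, its combination with a shallow bisection, and the lower bounds are new.

## 4 Main Results

### 4.1 The Price of Overlaying Without Data

Consider rules of the form $s=\Phi(\mathbb I_{R_1},\dots,\mathbb I_{R_K})$ with $\Phi:\{0,1\}^K\to\mathbb R$. Let $\mathcal L_K$ be the infimum of the numbers $A$ for which some rule guarantees $d_\infty(s)\le A\varepsilon$ for every pair $(H,G)$, every $\varepsilon$ and every $\varepsilon$-accurate sequence. This is the analog for overlaying of the Lebesgue constant in interpolation.

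**Theorem 6** *For every $K\ge1$,*

$$\lceil\log_2(K+1)\rceil-3\le\mathcal L_K\le\lceil\log_2(K+1)\rceil.$$

*The upper bound is achieved by* BISECT *and does not require $L$ to be bounded.*

*Remark 1* (On cumulative unions) The rule of [6] can lose a factor $K-1$. Let $\mathcal X=\{1,\dots,K\}$, let $H$ be uniform, let $G$ be the point mass at $K$, and take $R_k=\{k\}$. Now move $H$-mass to the point $K$ until each other point has mass $t<1/K$. With $\ell=1/H(\{K\})$, the slopes $\ell,\dots,\ell,0$ show that the sequence is $\ell t$-accurate. Cumulative unions rank the point $K$ last, so their error is at least $\min(1,(K-1)\ell t)$, which equals $(K-1)\ell t$ for small $t$.

### 4.2 The Price of Overlaying with Data

In the next three theorems the sequence of sets is fixed, or was learned from an independent sample.

**Theorem 7** (Upper bound) *Let $\varepsilon,\delta\in(0,1)$ and $n\ge1$. There is a procedure, depending on $\varepsilon$, $\delta$ and $B$, with the following property. If $L\le B$ and $R_1,\dots,R_K$ is $\varepsilon$-accurate with $K\le\varepsilon^{-2}$, then its output $\hat s$ satisfies, with probability at least $1-\delta$,*

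$$d_\infty(\hat s)\le C\varepsilon\Big(1+\log_+\frac{\log(e/\delta)}{n\varepsilon^2}\Big).$$

**Theorem 8** (Fast rates) *Let $n\ge2$. There is a procedure, depending only on $B$, with the following property. If $(H,G)\in\mathcal P(a,B,D)$ and $R_1,\dots,R_K$ is $\varepsilon$-accurate, then with probability at least $1-\delta$,*

$$d_\infty(\hat s)\le12\varepsilon+C\Big(\frac{\log(Kn/\delta)}n\Big)^{\kappa}.$$

Both procedures use the classifiers only by evaluating them. For fixed $B$, they take a number of arithmetic operations polynomial in $n$, $K$ and $1/\varepsilon$.

**Theorem 9** (Lower bound) *Let $a\in[0,1]$, $\varepsilon\in(0,1/10]$ and $n\ge1$. There are a law $H$, a sequence of at most $\varepsilon^{-2}$ sets, and a finite family of laws $G$ with the following properties.*

- *For every $G$ in the family, $(H,G)\in\mathcal P(a,2,4)$ and the sequence is $\varepsilon$-accurate.*
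- *For every procedure, possibly randomized, there is a $G$ in the family under which, with probability greater than $1/4$,*

$$d_\infty(\hat s)\ge c\,\varepsilon\Big(1+\log_+\frac1{n\varepsilon^{1/\kappa}}\Big).$$

*Here $c>0$ is an absolute constant.*

For $a=0$ we have $1/\kappa=2$. Theorems 7 and 9 therefore show that the minimax error at confidence $3/4$ is of order (1), for all $n\ge1$ and all $\varepsilon\le1/10$.

We apply Theorem 7 first to the setting of [6]. Let $\widehat H_n$ and $\widehat G_n$ be the empirical measures, and let $\mathcal R$ be a class of sets.

**Corollary 10** *Suppose $L\le B$, and let $\phi\ge(\log(e/\delta)/n)^{1/2}$ satisfy two conditions:*

- *for each $\alpha\in(0,1)$, some $R\in\mathcal R$ has $H(R)\le\alpha$ and $G(R)\ge\mathrm{ROC}^*(\alpha)-\phi$;*
- *with probability at least $1-\delta$, both $|\widehat H_n-H|$ and $|\widehat G_n-G|$ are at most $\phi$ on $\mathcal R$.*

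*Take $K=\lceil1/\phi\rceil$, and let $R_k$ maximize $\widehat G_n$ over $\mathcal R$ subject to $\widehat H_n(R)\le k/(K+1)+\phi$. Using $n$ further pairs, these sets can be overlaid so that $d_\infty(\hat s)\le C\phi$ with probability at least $1-2\delta$.*

Under the assumptions of [6, Theorem 8], one may take $\phi=O(n^{-1/2})$. The same classification step thus yields the rate $n^{-1/2}$ in place of $n^{-1/3}$. No smoothness is needed, and $\mathcal R$ need not contain the true level sets.

### 4.3 Ranking and Classification in an Arbitrary Model

A *model* is any set $\mathcal P$ of pairs $(H,G)$.

We call $\mathcal P$ *classifiable at rate $r_n$* if, for each $\delta>0$, there are a constant $A$ and a procedure that returns an $Ar_n$-accurate sequence of at most $A/r_n$ sets. This must hold with probability at least $1-\delta$, for all large $n$, uniformly over $\mathcal P$. By Proposition 3, it suffices to solve either the Neyman–Pearson problems or the cost-sensitive problems on a grid, simultaneously, at rate $r_n$.

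We call $\mathcal P$ *rankable at rate $r_n$* if, in the same sense, one can return a score with $d_\infty\le Ar_n$.

**Theorem 11** *Let $a\in[0,1]$ and $\gamma>0$.*

(i) *If $\gamma\le1/2$ or $\gamma<\kappa$, every model in $\mathcal P(a,B,D)$ that is classifiable at rate $n^{-\gamma}$ is rankable at rate $n^{-\gamma}$.*

(ii) *For any $\gamma$, every such model is rankable at rate $n^{-\gamma}\log n$.*

(iii) *If $\gamma>\kappa$, some model in $\mathcal P(a,2,4)$ is classifiable at rate $n^{-\gamma}$ but is not rankable at any rate $o(n^{-\gamma}\log n)$. In this model one can learn, simultaneously for all $\alpha$, sets of size exactly $\alpha$ whose power is within $O_{\mathbb P}(n^{-\gamma})$ of $\mathrm{ROC}^*(\alpha)$.*

*Remark 2* (On guarantees for one cost at a time) Localized bounds for empirical risk minimization [10] typically take the form $\rho_\lambda\lesssim n^{-\gamma}+(\log(1/\delta)/n)^\kappa$. If such a bound holds uniformly in $\lambda$ with $\gamma<\kappa$, a union bound makes the model classifiable at rate $n^{-\gamma}$. Part (i) then applies with no logarithmic loss.

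A weaker guarantee is also enough. Suppose that, for each $\lambda$, a learner using $n_0$ pairs achieves $\rho_\lambda\le\varepsilon$ with probability $3/4$. Run it on $O(\log(B/(\varepsilon\delta)))$ independent blocks and take majority votes. When two thirds of the runs succeed, every error of the majority is shared by a set of successful runs making up at least one sixth of all runs. Its excess risk is then at most $6\varepsilon$. Hence, for fixed $B$, a score with $d_\infty\le C\varepsilon$ can be learned from $O(n_0\log(e/(\varepsilon\delta))+\varepsilon^{-2}\log(e/\delta))$ pairs.

*Remark 3* (On unbounded likelihood ratios) The pair $((G+H)/2,G)$ always has likelihood ratio at most 2. Vertical distance in its ROC space corresponds to distance along the direction $(-1,1)$ in the original one, that is, to the Lévy distance. With accuracy measured in this way, the upper bounds hold without boundedness of $L$.

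## 5 On Classifiers That Cross at Every Scale

The logarithmic lower bounds all come from one construction. Fix an integer $J\ge1$ and numbers $\xi>0$, $h_0>0$ and $\beta\ge2$. Put $h_j=h_0\beta^{-j}$.

*Cells* To each binary word $v$ of length $j<J$ we attach two cells $A_v$ and $A'_v$, with

$$H(A_v)=\xi/h_j,\qquad H(A'_v)=\xi/h_{j+1}.$$

All cells are disjoint, and $\Gamma$ denotes their union. We write $\Gamma_v$ for the union of the cells attached to $v$ and to its extensions. It is empty when $|v|=J$.

*Hypotheses* Each $\omega\in\{0,1\}^J$ defines a function $\theta_\omega$ on $\Gamma$. Let $v$ be the prefix of $\omega$ of length $j<J$.

- If $\omega_{j+1}=0$, put $\theta_\omega=h_j$ on $A_v$ and $\theta_\omega=-h_{j+1}$ on $A'_v\cup\Gamma_{v1}$.
- If $\omega_{j+1}=1$, put $\theta_\omega=-h_j$ on $A_v$ and $\theta_\omega=h_{j+1}$ on $A'_v\cup\Gamma_{v0}$.

Each cell receives exactly one value, and $|\theta_\omega|\le h_j$ on $\Gamma_v$. The function $\theta_\omega$ will be a perturbation of the likelihood ratio. The corresponding excess risk at offset $t$ is

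$$r_{\omega,t}(S)=\int_{\Gamma\cap S}(t-\theta_\omega)_+\,dH+\int_{\Gamma\setminus S}(\theta_\omega-t)_+\,dH.$$

*Classifiers* We modify a current set by a recursive procedure $\mathrm{Walk}(v)$. If $|v|=J$, it does nothing. Otherwise it performs the following operations:

1. add $A_v$;
2. run $\mathrm{Walk}(v0)$;
3. in a single step, remove $A_v$ and add $A'_v$;
4. run $\mathrm{Walk}(v1)$;
5. add $A_v$.

Started at the empty word, the walk goes from $\emptyset$ to $\Gamma$ in $3(2^J-1)$ steps. It does not depend on $\omega$, and it is accurate under every $\omega$.

**Lemma 12** *For each $\omega$, the steps of the walk can be assigned nonincreasing offsets $t\in[-h_0,h_0]$ so that the sets before and after each step satisfy $r_{\omega,t}\le(1+1/\beta)\xi$.*

No nested family has this property.

**Lemma 13** *Let $(S_\omega)$ be sets, any two of which are comparable under inclusion.*

(i) *At least one third of the words $\omega$ satisfy $r_{\omega,0}(S_\omega)\ge J\xi/4$.*

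(ii) *If every $S_\omega$ is a union of cells, then some $\omega$ satisfies $r_{\omega,0}(S_\omega)\ge J\xi$.*

## 6 Conclusion

We have determined the minimax cost of turning accurate classifiers into a scoring function. The reduction of ranking to classification loses only a constant factor at slow rates. At sufficiently fast rates it loses a logarithm in the worst case.

Three points are not settled here. For $a>0$, our bounds differ by a power of $\log n$ at the critical exponent $\gamma=\kappa$. The lower bounds use classifiers whose slopes are unknown, so the price may be smaller when the costs are given. Finally, the separating model of Theorem 11 is built for the purpose, and we do not know whether a classical model exhibits the gap.

## Appendix: Proofs

*Proof of Proposition 1* (i) Let $f$ be a threshold test of size $Hf^*_\lambda$. By (2), $\rho_\lambda(f)=\mathrm{gap}(f)\le d_\infty(s)$. Since $f$ is a mixture of two level sets and $\rho_\lambda$ is affine, one of them satisfies the bound.

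(ii) We may take $U_0=\mathcal X$ and $U_B=\emptyset$, which have zero excess risk. A threshold test $f$ is pointwise comparable with every level set. Hence there are neighbors $\lambda<\lambda'$ in $\Lambda$ with $\mathbb I_{U_{\lambda'}}\le f\le\mathbb I_{U_\lambda}$. Then

$$\mathrm{gap}(f)\le\rho_\lambda(f)\le\rho^-_\lambda(U_\lambda)+\rho^+_\lambda(U_{\lambda'})\le r+(r+h).\qquad\square$$

*Proof of Proposition 3* (i) A mixture $f$ of $R_k$ and $R_{k+1}$ has $\mathrm{gap}(f)\le\rho_{\lambda_k}(f)\le\varepsilon$. For any $\lambda$, one such mixture has size $Hf^*_\lambda$, by continuity. It satisfies $\rho_\lambda(f)\le\varepsilon$ by (2), and so does one of its two components.

For the converse, let $\sigma$ be the slope of the $k$th edge. Consider the interval between the left derivative of $\mathrm{ROC}^*$ at $H(R_{k+1})$ and its right derivative at $H(R_k)$. Let $\lambda_k$ be the point of this interval closest to $\sigma$. These slopes are nonincreasing in $k$.

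Along the edge, $\rho_{\lambda_k}$ is an affine function of the size, with slope $\lambda_k-\sigma$. Whatever the sign of this slope, the maximum is attained at a size where $F_{\lambda_k}=0$. By (2), the maximum is at most $\varepsilon$.

(ii) Let $\lambda_k\in[0,B]$ be a supergradient of $\mathrm{ROC}^*$ at $\alpha_k$. For $j\in\{k,k+1\}$,

$$\rho_{\lambda_k}(R_j)\le F_{\lambda_k}(\alpha_j)+(1+B)\phi\le B/(K+1)+(1+B)\phi.$$

(iii) This follows from $\rho_B(\emptyset)=\rho_0(\mathcal X)=0$ and the Lipschitz property in $\lambda$. $\square$

*Proof of Lemma 4* Each split halves the length of the interval, rounding up at worst. This bounds $|P_k|$.

We show that every interval $[i,j]$ met in the recursion has three properties:

- $S_i$ lies in the union of the $R_u$ over the midpoints $u\le i$ used to reach it;
- $S_j$ contains the intersection of the $R_u$ over those midpoints with $u\ge j$;
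- $S_j\setminus S_i\subset R_j\setminus R_i$.

They hold for $[0,K+1]$. They pass to both halves because $R_k\cap S_j\subset S_k\subset S_i\cup R_k$, and

$$S_k\setminus S_i=(S_j\setminus S_i)\cap R_k,\qquad S_j\setminus S_k=(S_j\setminus S_i)\setminus R_k.\qquad\square$$

*Proof of Proposition 5* At each point of $\mathcal X$, the rearrangement distributes the mass $\sum_j\nu_jg_j$ among containers of capacities $\nu_1,\nu_2,\dots$, filling them in order. The slopes are nondecreasing. Therefore, pointwise,

$$T_{1,i}\ge\dots\ge T_{N,i},\qquad\sum_j\nu_j(g_j-T_{j,i})=0,\qquad\sum_j\nu_j\lambda_j(g_j-T_{j,i})\ge0.$$

The first relation shows that the $V_j$ are nested. The other two give $\sum_j\nu_jz_{j,i}\le0$, so $\sum_jp_jZ_{j,i}$ is nonincreasing in $i$. All the $Z_{j,i}$ are positive, since $|c_jz_{j,i}|\le1/2$. Hence

$$Z_{j,n}\le1/p_j. \tag{3}$$

Fix $j$ and drop it from the notation. Write $\rho=\rho_\lambda$ and $m=m(\lambda,h)$. Every test $f$ satisfies

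$$h\,H|f-f^*_\lambda|\le m+\rho(f).$$

Let $\mathbb E_i$ denote expectation given the first $i-1$ pairs. Then $\mathbb E_iz_i=\rho(T_i)-\rho(g)$. Also $\mathbb E_iz_i^2\le4B^2H|g-T_i|$, so that

$$2c\,\mathbb E_iz_i^2\le\frac h2H|g-T_i|\le m+\frac{\rho(g)+\rho(T_i)}2.$$

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Consequently

$$\mathbb E_i(1+cz_i)^{-1}\le\exp\Big(-c\big[\tfrac12\rho(T_i)-\tfrac32\rho(g)-m\big]\Big).$$

Put $\bar T=n^{-1}\sum_iT_i$. Iterating this inequality shows that

$$Z_n^{-1}\exp\Big(nc\big[\tfrac12\rho(\bar T)-\tfrac32\rho(g)-m\big]\Big)$$

has expectation at most 1. By Markov's inequality and (3), with probability at least $1-\delta p$,

$$\rho(\bar T)\le3\rho(g)+2m+\frac4{nc}\log\frac1{\delta p}.$$

Finally $|\mathbb I_V-f^*_\lambda|\le2|\bar T-f^*_\lambda|$, so $\rho(V)\le2\rho(\bar T)$. A union bound over $j$ completes the proof. $\square$

*Proof of Theorem 6* For the upper bound, it suffices to show that $S_k$ and $S_{k+1}$ both satisfy $\rho_{\lambda_k}\le|P_k|\varepsilon$. By (2), their mixtures then have gap at most $|P_k|\varepsilon$, and these mixtures trace the ROC curve of the output.

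For $S_0=R_0$ the bound is part of Definition 2. For $k\ge1$ we have $k\in P_k$, and Lemma 4 gives $S_k\supset S_{k+1}\cap R_k$. Using the other two inclusions of that lemma,

$$\rho_{\lambda_k}(S_k)\le\sum_{u\in P_k,\,u<k}\rho^-_{\lambda_k}(R_u)+\rho_{\lambda_k}(R_k)+\sum_{u\in P_k,\,u>k}\rho^+_{\lambda_k}(R_u).$$

By monotonicity in the slope, the term with index $u$ is at most $\rho_{\lambda_u}(R_u)\le\varepsilon$.

The argument for $S_{k+1}$ is symmetric. If $k=K$, then $S_{k+1}=R_{k+1}$. Otherwise $k+1\in P_k$ and $S_{k+1}\subset S_k\cup R_{k+1}$, and the same sum appears with middle term $\rho_{\lambda_k}(R_{k+1})\le\varepsilon$.

For the lower bound, put $J=\lfloor\log_2((K+4)/3)\rfloor$, which is at least $\lceil\log_2(K+1)\rceil-3$. We may assume $J\ge1$. Use the construction of Sect. 5 with $\mathcal X=\Gamma$, with each cell a single point, with $h_0=1/4$, and with $\xi$ chosen so that $H(\Gamma)=1$. Let $G_\omega$ have density $1+\theta_\omega-H\theta_\omega$. Under $G_\omega$, the excess risk at slope $1+t-H\theta_\omega$ equals $r_{\omega,t}$.

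The walk has $3\cdot2^J-4\le K$ intermediate sets. Repeating one of them if necessary, we obtain $K$ sets that are $(1+1/\beta)\xi$-accurate under every $G_\omega$, by Lemma 12.

A rule $\Phi$ produces the same score $s$ for all $\omega$. Proposition 1(i) gives level sets $S_\omega$ of $s$ such that $r_{\omega,0}(S_\omega)\le d_\infty(s)$ under $G_\omega$. By Lemma 13(ii), $d_\infty(s)\ge J\xi$ under some $G_\omega$. Letting $\beta\to\infty$ gives $\mathcal L_K\ge J$. $\square$

*Proof of Theorem 7* The idea is to treat separately the slopes along which the optimal curve is nearly straight for a long stretch. These are handled by a shallow bisection. At the other slopes the variance is small, and reweighting succeeds.

If $n<3$, Theorem 6 already gives the result. Otherwise we split the sample into three equal blocks. At the cost of changing $C$, we may let $n$ denote the block size and allow failure probability $3\delta$. Put

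$$x=\max\Big\{1,\frac{\log(e/\delta)}{n\varepsilon^2}\Big\}.$$

If $x\ge\varepsilon^{-1/10}$, or if $\varepsilon$ exceeds a small absolute constant, BISECT has error at most $C\varepsilon(1+\log x)$, because $K\le\varepsilon^{-2}$. We assume from now on that neither holds.

Let $\Lambda$ be a regular grid of $[0,B]$ with mesh between $\varepsilon/2$ and $\varepsilon$. Define the integer $q\ge0$ by $x^2\le2^q<2x^2$, and put $\tau=2^{-q}$.

*Step 1: widths.* For $\lambda\in\Lambda$, let $I_\lambda$ be the interval $\{F_\lambda\le\varepsilon\}$, and let $w_\lambda>0$ be its length. We claim that

$$m(\lambda,h)\le\varepsilon\quad\text{whenever }h\le\varepsilon/w_\lambda. \tag{4}$$

For any test $f$, the tests $\max(f,f^*_\lambda)$ and $\min(f,f^*_\lambda)$ have excess risk at most $\rho_\lambda(f)$. By (2), their sizes lie in the interval $\{F_\lambda\le\rho_\lambda(f)\}$. Since $F_\lambda$ is convex with minimum zero, this interval has length at most $w_\lambda(1+\rho_\lambda(f)/\varepsilon)$. The two sizes differ by $H|f-f^*_\lambda|$. Therefore

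$$h\,H|f-f^*_\lambda|-\rho_\lambda(f)\le\varepsilon.$$

Taking $f=1-f^*_\lambda$ on $\{|L-\lambda|<h\}$ and $f=f^*_\lambda$ elsewhere gives (4).

*Step 2: locating the classifiers.* Let $\widehat H$ be the empirical law of the negative observations in the first block. By Hoeffding's inequality, with probability at least $1-\delta$,

$$\max_k|\widehat H(R_k)-H(R_k)|\le\Delta:=\Big(\frac{\log(2K/\delta)}{2n}\Big)^{1/2}.$$

We have $\Delta^2\le x\varepsilon^2\log(e/\varepsilon)$. Our reductions therefore give $\Delta\le\sqrt\varepsilon/32$ and $\Delta\le\tau/2$.

For $\alpha\in[0,1]$, choose a mixture $f_\alpha$ of two consecutive sets of the sequence with $\widehat Hf_\alpha=\alpha$, taking $f_0=0$ and $f_1=1$. By Proposition 3(i),

$$|Hf_\alpha-\alpha|\le\Delta,\qquad\mathrm{gap}(f_\alpha)\le\varepsilon. \tag{5}$$

*Step 3: guessing the slopes.* Consider all integers $l\ge1$ with $2^{-l}\ge\sqrt\varepsilon/8$. For $1\le i\le2^l$, put $\psi_{l,i}=f_{i2^{-l}}-f_{(i-1)2^{-l}}$. Let $\widetilde G$ and $\widetilde H$ be the empirical laws of the second block. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, for all $l$ and $i$,

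$$\max\big\{|(\widetilde G-G)\psi_{l,i}|,\,|(\widetilde H-H)\psi_{l,i}|\big\}\le\Big(\frac{2\log(4^{l+1}/\delta)}n\Big)^{1/2}\le C\varepsilon\sqrt{lx}. \tag{6}$$

For each $(l,i)$, sort $\Lambda$ by increasing value of $|\widetilde G\psi_{l,i}-\lambda\widetilde H\psi_{l,i}|$. Let $r_{l,i}(\lambda)\in\{1,2,\dots\}$ be the rank of $\lambda$. We form items of two kinds.

- For each $\lambda\in\Lambda$ and $0\le k\le K+1$, take the slope $\lambda$, the test $R_k$, the scale $\sqrt\varepsilon$ and the weight $1/(2|\Lambda|(K+2))$.
- For each $\lambda\in\Lambda$ and each $(l,i)$, take the slope $\lambda$, the test $f_{i2^{-l}}$, the scale $2^l\varepsilon/8$ and the weight $4^{-l}/(2r(r+1))$, where $r=r_{l,i}(\lambda)$.

Each kind has total weight at most $1/2$, and all scales are at most 1. We run REWEIGHT on the third block and work on the event of Proposition 5. We claim that

$$\text{if }\lambda\in\Lambda\text{ and }w_\lambda\le2\tau,\text{ then }\rho_\lambda(V_j)\le C\varepsilon\text{ for some }j. \tag{7}$$

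Suppose first that $w_\lambda\le\sqrt\varepsilon$. By Proposition 3(i), some item of the first kind has slope $\lambda$ and $\rho_\lambda(R_k)\le\varepsilon$. By (4) and Proposition 5, its output has excess risk at most

$$10\varepsilon+Cx\varepsilon^{3/2}\log(e/\varepsilon)\le C\varepsilon.$$

Suppose next that $\sqrt\varepsilon<w_\lambda\le2\tau$. Choose $l$ with $w_\lambda/8<2^{-l}\le w_\lambda/4$. This $l$ is among those considered, and

$$4\Delta\le2^{-l}\le x^{-2}.$$

The interval $I_\lambda$ contains $[(i-1)2^{-l}-\Delta,\ i2^{-l}+\Delta]$ for some $i$. By (2) and (5), both tests defining $\psi=\psi_{l,i}$ have $\rho_\lambda\le2\varepsilon$. Hence

$$|G\psi-\lambda H\psi|\le2\varepsilon,\qquad H\psi\ge2^{-l}-2\Delta\ge2^{-l-1}.$$

If $\lambda'$ is ranked before $\lambda$, then (6) gives $|G\psi-\lambda'H\psi|\le C\varepsilon\sqrt{lx}$. It follows that $|\lambda-\lambda'|\le C2^l\varepsilon\sqrt{lx}$, and so $r_{l,i}(\lambda)\le C2^l\sqrt{lx}$. Since $x\le2^{l/2}$, the item of the second kind indexed by $(\lambda,l,i)$ has $\log(1/p)\le Cl$.

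Its scale is at most $\varepsilon/w_\lambda$. By (4) and Proposition 5, its output has excess risk at most

$$16\varepsilon+\frac{Cl\log(e/\delta)}{n2^l\varepsilon}\le16\varepsilon+C\varepsilon\,xl2^{-l}\le C\varepsilon.$$

This proves (7).

*Step 4: a shallow bisection.* Apply BISECT to the sets $Q_i=\{f_{i\tau}>1/2\}$, $0<i<2^q$. This gives sets $\emptyset=S_0\subset\dots\subset S_{2^q}=\mathcal X$, with recursion depth $q$. Put $a_i=Hf_{i\tau}$. By (5), these sizes are nondecreasing from 0 to 1, with increments at most $2\tau$.

If $a_u\le\max I_\lambda$, then $\rho^-_\lambda(f_{u\tau})\le2\varepsilon$. For $a_u\in I_\lambda$ this follows from (2) and (5). For $a_u<\min I_\lambda$, a supergradient $\lambda'$ of $\mathrm{ROC}^*$ at $a_u$ satisfies $\lambda'\ge\lambda$. In that case

$$\rho^-_\lambda(f_{u\tau})\le\rho_{\lambda'}(f_{u\tau})=\mathrm{gap}(f_{u\tau})\le\varepsilon.$$

Symmetrically, $\rho^+_\lambda(f_{u\tau})\le2\varepsilon$ if $a_u\ge\min I_\lambda$.

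Passing from $f_{u\tau}$ to $Q_u$ at most doubles $\rho^-_\lambda$ and $\rho^+_\lambda$. The extreme sets $S_0$ and $S_{2^q}$ coincide with $f_0$ and $f_1$. Lemma 4 therefore yields

$$\begin{aligned}\rho^-_\lambda(S_i)&\le4(q+1)\varepsilon&&\text{if }a_i\le\max I_\lambda,\\ \rho^+_\lambda(S_i)&\le4(q+1)\varepsilon&&\text{if }a_i\ge\min I_\lambda.\end{aligned} \tag{8}$$

*Step 5: the score.* With $N$ the number of items, put

$$\hat s=(N+1)\sum_i\mathbb I_{S_i}+\sum_j\mathbb I_{V_j}.$$

Its level sets include all the sets $S_i$ and all the sets $S_i\cup(S_{i+1}\cap V_j)$.

Fix $\lambda\in\Lambda$. If $I_\lambda$ contains some $a_i$, then $\rho_\lambda(S_i)\le8(q+1)\varepsilon$ by (8). Otherwise $I_\lambda\subset(a_i,a_{i+1})$ for some $i$, so $w_\lambda\le2\tau$. With $V_j$ as in (7),

$$\rho_\lambda\big(S_i\cup(S_{i+1}\cap V_j)\big)\le\rho^-_\lambda(S_i)+\rho^+_\lambda(S_{i+1})+\rho_\lambda(V_j)\le8(q+1)\varepsilon+C\varepsilon.$$

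Proposition 1(ii) gives $d_\infty(\hat s)\le C(q+1)\varepsilon$. Since $q\le1+2\log_2x$, the theorem follows. $\square$

*Proof of Theorem 8* Run REWEIGHT with one item for each slope in $\{0,1/n,\dots,B\}$, each test $R_0,\dots,R_{K+1}$ and each scale in $\{1/n,2/n,\dots,1\}$. Give the $N$ items equal weights.

Put $h_*=(\log(N/\delta)/n)^{1/(2+a)}$. If $h_*>1$, the claim is trivial. Otherwise some available scale $h$ lies in $[h_*,2h_*]$. The noise condition gives $m(\lambda,h)\le Dh^{1+a}$.

By Propositions 3(i) and 5, with probability at least $1-\delta$, every slope $\lambda$ of the grid admits a set $V_j$ with

$$\rho_\lambda(V_j)\le6\varepsilon+C(\log(N/\delta)/n)^\kappa.$$

The $V_j$ are level sets of the output, and $\log(N/\delta)\le C\log(Kn/\delta)$. Proposition 1(ii) concludes. $\square$

*Proof of Theorem 9* Let $H$ be the uniform law on $\mathcal X=[0,1]^2$, with coordinates $(x_1,x_2)$. Put

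$$\xi=\varepsilon/2,\qquad\zeta=\xi^{1/(1+a)},\qquad M=\zeta^a,$$

so that $M\zeta=\xi$. Divide the square into a vertical strip $\Gamma$ of mass $M$ and two vertical strips $E_+,E_-$ of equal mass.

*A common frame.* Let $\theta$ be a function on $\Gamma$ that is constant on each of finitely many vertical strips, and let $\bar\theta$ be its mean over $\Gamma$. Define the probability density

$$L=1+\theta-\bar\theta+\zeta(x_2-\tfrac12)\ \text{ on }\Gamma,\qquad L=1\pm\tfrac12(1+x_2)\ \text{ on }E_\pm.$$

In both cases below we will have $|L-1|\le1/2$ on $\Gamma$. Then $L\le2$ and

$$H(|L-\lambda|\le h)\le M\min(1,2h/\zeta)+\min(1,2h)\le4h^a.$$

So the pair belongs to $\mathcal P(a,2,4)$.

The sequence of sets has three parts. The first goes from $\emptyset$ to $E_+$ through the level sets of $L$, at slopes decreasing from 2 to $3/2$ in $\lceil1/(2\xi)\rceil$ equal steps. The last goes from $E_+\cup\Gamma$ to $\mathcal X$ in the same way, at slopes decreasing from $1/2$ to 0. Up to null sets, these two parts do not depend on $\theta$. Their steps satisfy Definition 2 with error at most $\xi$.

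It remains to specify $\theta$ and the middle part, whose slopes will lie in $[1/2,3/2]$. Put $y=1/(n\zeta^{2+a})$, so that $y\ge1/(n\varepsilon^{1/\kappa})$. Let $J$ be the largest integer with

$$16^J\le y/400\quad\text{and}\quad4^J\zeta\le1/4.$$

Since $1/\zeta\ge y^{1/3}$, we have $\max(1,J)\ge c(1+\log_+y)$.

*Case $J\ge4$.* Use the construction of Sect. 5 with vertical strips as cells, with $\beta=2$, and with $h_0=(4^J-1)\zeta$. The total mass of the cells is

$$\sum_{j<J}3\cdot4^j\xi/h_0=M,$$

as required. Let $G_\omega$ correspond to $\theta=\theta_\omega$. On $\Gamma$ we have $|L-1|\le2h_0+\zeta/2\le1/2$.

The middle part of the sequence consists of the sets of the walk, each joined with $E_+$. The whole sequence has at most $1/\xi+3\cdot2^J\le2/\xi\le\varepsilon^{-2}$ sets.

For $|t|\le h_0$, the slope $1+t-\bar\theta_\omega$ lies in $[1/2,3/2]$. At this slope, the contribution of $\Gamma$ to the excess risk of any set differs from $r_{\omega,t}$ by at most $M\zeta/2=\xi/2$. The strips $E_\pm$ contribute nothing for the sets of the middle part. By Lemma 12, the sequence is $2\xi$-accurate under every $G_\omega$.

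Put $\lambda(\omega)=1-\bar\theta_\omega$. By Lemma 13(i), for any pairwise comparable sets $(S_\omega)$, at least one third of the words satisfy

$$\rho_{\lambda(\omega)}(S_\omega)\ge J\xi/4-\xi/2\ge J\xi/8\quad\text{under }G_\omega. \tag{9}$$

By Proposition 1(i), every fixed score therefore has $d_\infty\ge J\xi/8$ under at least one third of the $G_\omega$.

Let $G_*$ correspond to $\theta=0$. Its density is at least $1/2$ on $\Gamma$, so

$$\mathrm{KL}(G_\omega,G_*)\le\chi^2(G_\omega,G_*)\le2Mh_0^2\le2\cdot16^J\zeta^{2+a}.$$

By Pinsker's inequality, the laws of the data under $G_\omega$ and $G_*$ are within total variation distance $(16^J/y)^{1/2}\le1/20$.

Draw the data under $G_*$ and average over $\omega$. For some $\omega$, the output has error at least $J\xi/8$ relative to $G_\omega$ with probability at least $1/3$. When the data are drawn under this $G_\omega$, the probability is at least $1/3-1/20>1/4$.

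*Case $J\le3$.* Divide $\Gamma$ into $2n$ pairs of equal strips. Put $\theta=\zeta$ on one strip of each pair and $\theta=-\zeta$ on the other, making the choices independently and uniformly. Then $\zeta/2\le|L-1|\le3\zeta/2\le1/2$ on $\Gamma$, and $H(L>1)=1/2$.

The middle part is the single step from $E_+$ to $E_+\cup\Gamma$. Both sets have $\rho_1=\xi/2$, so the sequence is $\varepsilon$-accurate.

Let $f$ be a threshold test of $\hat s$ of size $1/2$. By (2),

$$d_\infty(\hat s)\ge\rho_1(f)\ge\frac\zeta2\int_\Gamma|f-f_1^*|\,dH.$$

At least $n$ pairs of strips contain no positive observation. Reversing all the choices on these pairs leaves the likelihood of the data unchanged. The values of the integral before and after the reversal add up to at least $M/2$.

Hence $d_\infty(\hat s)\ge\xi/8$ with probability at least $1/2$, on average over the choices. The same then holds for some fixed choice. $\square$

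*Proof of Corollary 10* Work on the event where both deviations are at most $\phi$, and put $\alpha_k=k/(K+1)$. Every $R\in\mathcal R$ with $H(R)\le\alpha_k$ is feasible for the $k$th problem. Therefore

$$H(R_k)\le\alpha_k+2\phi,\qquad G(R_k)\ge\mathrm{ROC}^*(\alpha_k)-3\phi.$$

By Proposition 3(ii), the sequence is $\varepsilon$-accurate with $\varepsilon=(3+4B)\phi$. If $\varepsilon<1$ and $K\le\varepsilon^{-2}$, we apply Theorem 7, whose logarithmic term vanishes. Otherwise $\phi$ is bounded below in terms of $B$, and the claim is trivial. $\square$

*Proof of Theorem 11* For (i) and (ii), learn the sequence from one half of the sample. Then apply Theorem 7 if $\gamma\le1/2$, Theorem 8 if $\gamma<\kappa$, and Theorem 6 in general.

For (iii), put $n_i=2^i$. Let $(G_{i,\omega})_\omega$ be the family built in the proof of Theorem 9 for sample size $n_i$ and accuracy $n_i^{-\gamma}$. Since $\gamma>\kappa$, its depth $J_i$ is at least a positive multiple of $\log n_i$ for large $i$. We keep only such $i$, with $J_i\ge4$.

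We join these families into one model by adding a tag to each observation. Let $\nu_{i,\omega}$ put mass $1/(100n_i)$ on the symbol $(i,\omega)$ and the remaining mass on the symbol $(i,*)$. The model consists of all the pairs

$$(H\otimes\nu_{i,\omega},\ G_{i,\omega}\otimes\nu_{i,\omega}).$$

The tag does not affect the likelihood ratio, so the model lies in $\mathcal P(a,2,4)$.

*Classification.* Any observation reveals $i$. If some tag reveals $\omega$, we return the optimal sets of all sizes.

Otherwise we use the polygon of the $i$th sequence. Within each vertical strip, the sets of this sequence and the likelihood ratios depend only on $x_2$. A mixture of two consecutive sets can thus be realized by a set that does not depend on $\omega$, obtained by dividing the width of every strip in the required proportion. For each $\alpha$, this gives a set of size $\alpha$ and power at least $\mathrm{ROC}^*(\alpha)-n_i^{-\gamma}$.

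If $n\ge100n_i\log(1/\delta)$, then $\omega$ is revealed with probability at least $1-\delta$. If not, then $n_i^{-\gamma}\le(100\log(1/\delta)/n)^\gamma$. By Proposition 3(ii) with $K=\lceil n^\gamma\rceil$, the model is classifiable at rate $n^{-\gamma}$.

*Ranking.* Given a large $n$, choose $i$ with $n\le n_i<2n$. For a fixed score $s$ and each $\omega$, Proposition 1(i) provides a level set whose excess risk at slope $\lambda(\omega)$ is at most $d_\infty(s)$. Its section at the tag $(i,*)$ has excess risk at most $2d_\infty(s)$ for the pair $(H,G_{i,\omega})$. These sections are pairwise comparable. By (9), at least one third of the words give

$$d_\infty(s)\ge J_in_i^{-\gamma}/32.$$

Take as reference law the one with positive distribution $G_*$ and all tags equal to $(i,*)$. The law of the data under any $\omega$ is within total variation distance $1/20+1/50$ of it. Averaging as before, every procedure has error at least $J_in_i^{-\gamma}/32$ under some $\omega$, with probability at least

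$$1/3-1/20-1/50>1/4.$$

This error is at least a positive multiple of $n^{-\gamma}\log n$. $\square$

*Proof of Lemma 12* Let $v$ be the prefix of $\omega$ of length $j<J$. We assign offsets in $[-h_j,h_j]$ to the steps of $\mathrm{Walk}(v)$.

During $\mathrm{Walk}(v)$, every cell outside $\Gamma_v$ is of one of two types. Either it is in the current set and $\theta_\omega\ge h_j$ on it, or it is outside the current set and $\theta_\omega\le-h_j$ on it. This follows by induction on $j$ from the definitions of the walk and of $\theta_\omega$. Such cells contribute nothing to $r_{\omega,t}$ for $|t|\le h_j$.

Suppose $\omega_{j+1}=0$.

- Operation 1 receives the offset $h_j$. Its two sets have zero excess risk, since $\theta_\omega\le h_j$ on $\Gamma_v$, with equality on $A_v$.
- The steps of $\mathrm{Walk}(v0)$ receive their offsets recursively.
- All later steps receive the offset $-h_{j+1}$. During these steps $\Gamma_{v0}$ is included, and $\theta_\omega\ge-h_{j+1}$ on it. On $A'_v\cup\Gamma_{v1}$ the function $\theta_\omega$ equals the offset. Only $A_v$ can contribute, and it contributes at most $(h_j+h_{j+1})H(A_v)=(1+1/\beta)\xi$.

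Suppose $\omega_{j+1}=1$.

- All steps of operations 1–3 receive the offset $h_{j+1}$. During these steps $\Gamma_{v1}$ is excluded, and $\theta_\omega\le h_{j+1}$ on it. On $A'_v\cup\Gamma_{v0}$ the function $\theta_\omega$ equals the offset. Again only $A_v$ contributes, by at most $(1+1/\beta)\xi$.
- The steps of $\mathrm{Walk}(v1)$ receive their offsets recursively.
- Operation 5 receives the offset $-h_j$, at which its two sets have zero excess risk.

In both cases the recursive offsets lie in $[-h_{j+1},h_{j+1}]$, so the whole assignment is nonincreasing. $\square$

*Proof of Lemma 13* For a proper prefix $v$ of $\omega$, let $\ell_v(\omega)$ be the contribution of $A_v\cup A'_v$ to $r_{\omega,0}(S_\omega)$, truncated at $\xi$. Then

$$r_{\omega,0}(S_\omega)\ge\sum_v\ell_v(\omega),$$

where the sum runs over the $J$ proper prefixes of $\omega$.

Let $|v|=j$, let $\omega$ extend $v0$, and let $\omega'$ extend $v1$. Under $\omega$, a set should include $A_v$ and exclude $A'_v$. Under $\omega'$, it should do the opposite.

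If $S_\omega\subset S_{\omega'}$, every point of $A_v$ lies outside $S_\omega$ or inside $S_{\omega'}$. If $S_\omega\supset S_{\omega'}$, every point of $A'_v$ lies inside $S_\omega$ or outside $S_{\omega'}$. Since $h_jH(A_v)=h_{j+1}H(A'_v)=\xi$, both cases give

$$\ell_v(\omega)+\ell_v(\omega')\ge\xi. \tag{10}$$

(i) For each $v$, pair the extensions of $v0$ with those of $v1$. By (10), the average over $\omega$ of $\sum_v\ell_v(\omega)$ is at least $J\xi/2$. This sum never exceeds $J\xi$. It is therefore at least $J\xi/4$ for at least one third of the words.

(ii) Here $\ell_v(\omega)\in\{0,\xi\}$. By (10), each $v$ has a child all of whose extensions satisfy $\ell_v=\xi$. Following such children from the empty word gives the required $\omega$. $\square$
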